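# The exact price of stable positive definiteness in sparse (inverse) covariance selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse estimate of a covariance or inverse covariance matrix should be accurate and well-conditioned, and most of its edges should be real. We determine when these three demands are compatible. Suppose the true $p\times p$ matrix has spectrum in $[1,\kappa_0]$ and at most $d=p^{\beta+o(1)}$ off-diagonal nonzero entries per row. We find the exact exponent of the minimax risk among procedures that have condition number at most $\kappa$ and control the false discovery rate. There are three phases, all at sample sizes of order $d^2\log p$. In the first, consistency is impossible. In the second, the exponent varies continuously with $\kappa$. In the third, the constraints do not affect the exponent.

In particular, below $2\kappa_0^2(1-\sqrt\beta)^2d^2\log p$ observations, every consistent positive semidefinite estimator has worst-case false discovery rate tending to one, and this constant is sharp. Above it, we give the smallest attainable condition number in closed form. The results hold for covariance and inverse covariance matrices, under Frobenius and Kullback–Leibler losses. For covariance matrices we also find the exponent under familywise error control.

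## 1 Introduction

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors, and put $S=n^{-1}\sum_iX_iX_i^T$. We study the estimation of a sparse matrix $\Theta$ in two cases:

1. Covariance estimation: $\Theta=\Sigma$.
2. Graphical model selection: $\Theta=\Sigma^{-1}$.

An estimate is *stably positive definite*, in the terminology of Oh, Rajaratnam, and Won (2015), if it lies in
$$\mathcal C_\kappa=\{X\succ0:\lambda_{\max}(X)\le\kappa\lambda_{\min}(X)\}$$
for a moderate $\kappa$. We write $\mathcal C_\infty$ for the positive semidefinite cone. Won, Lim, Kim, and Rajaratnam (2013) maximized the Gaussian likelihood over $\mathcal C_\kappa$. Oh et al. (2015) imposed the same constraint on the sparse estimators of Zhang and Zou (2014) and Khare, Oh, and Rajaratnam (2015), and observed in an experiment that the sparsity pattern changed little. Rothman (2012) and Xue, Ma, and Zou (2012) proposed sparse positive definite estimators for case 1. These works leave open whether a spectral constraint can be imposed without damaging either the accuracy of the estimate or its graph.

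Suppose the rows of $\Theta$ have at most $d$ off-diagonal nonzero entries. If $n\gg d^2\log p$, there is no conflict. Thresholding then makes no false selections and is consistent in operator norm (Bickel and Levina, 2008; Ren, Sun, Zhang, and Zhou, 2015). A small linear shrinkage corrects the spectrum without changing the support (Choi, Lim, Roy, and Park, 2019).

With fewer observations this argument fails, and thresholding need not preserve positive definiteness (Guillot and Rajaratnam, 2015). Operator norm lower bounds such as that of Cai and Zhou (2012) do not decide the matter, since an estimate can be well-conditioned without being close to $\Theta$ in that norm. Liu (2013) controls false edges without fitting a positive definite matrix. Song and Cheng (2018) relate false discoveries to estimation error for sparse vectors, where there is no spectral constraint.

To state the problem, fix $\kappa_0>1$ and let
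$$\mathcal M=\{\Theta: I\preceq\Theta\preceq\kappa_0I,\ \text{each row has at most $d$ off-diagonal nonzero entries}\}.$$
No lower bound is placed on the nonzero entries. We let $p\to\infty$ with
$$\frac{\log d}{\log p}\to\beta\in(0,1),\qquad \frac{n}{2\kappa_0^2d^2\log p}\to\rho\in(0,\infty).\tag{1}$$

Fix $\kappa\in(\kappa_0,\infty]$. A *procedure*, possibly randomized, returns a set $\hat G$ of pairs and a matrix $\hat\Theta\in\mathcal C_\kappa$ whose off-diagonal entries vanish outside $\hat G$. Any estimator with values in $\mathcal C_\kappa$ is a procedure, with $\hat G$ its support. Let $V$ be the number of pairs in $\hat G$ with $\Theta_{ij}=0$. The false discovery rate and the familywise error rate are
$$\mathrm{FDR}=\mathbb E\big[V/\max(|\hat G|,1)\big],\qquad \mathrm{FWER}=\mathbb P(V\ge1).$$

For a matrix $\Delta$ with singular values $\sigma_i$, put $\ell(\Delta)=\sum_i\min(1,\sigma_i^2)$. The loss $\mathcal L$ is $1/p$ times any one of the following:

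- $\|\hat\Theta-\Theta\|_F^2$;
- the Kullback–Leibler divergence between the true and fitted laws, in either direction;
- $\ell(\hat\Theta-\Theta)$.

The last loss is the weakest, since it forgives arbitrary errors in $o(p)$ directions. For fixed $\alpha\in(0,1)$, define
$$\mathcal R_{\rm FDR}=\inf\ \sup_{\Theta\in\mathcal M}\mathbb E\mathcal L,$$
where the infimum is over procedures with $\sup_{\mathcal M}\mathrm{FDR}\le\alpha$. Define $\mathcal R_{\rm FWER}$ in the same way.

Under (1), either constraint alone is harmless. A thresholded estimate has loss $O(1/d)$ and no false edges with high probability. Clipping its eigenvalues to $[1,\kappa_0]$ gives a well-conditioned estimate with no larger Frobenius error. We compute what it costs to impose both constraints.

Section 2 states the result and proves the lower bound. Section 3 gives a procedure that attains it, and Section 4 lists what remains open. The longer arguments are collected in Appendix 1.

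Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $|\cdot|_\infty$ is the largest absolute entry. Constants may depend on fixed parameters, but not on $p$ or $\Theta$. We measure entries in the unit
$$\tau=\kappa_0\sqrt{2\log p/n},\qquad\text{so that}\quad d\tau\to\rho^{-1/2}.$$

## 2 Minimax risk under a condition number bound

The bound $\kappa$ and the sample size enter through a single number $x$:
$$\gamma=\frac{\kappa-\kappa_0}{\kappa+1},\qquad x=\gamma\sqrt\rho,$$
with $\gamma=1$ if $\kappa=\infty$. For finite $\kappa$ we have $(\kappa_0+\gamma)/(1-\gamma)=\kappa$. Thus $\gamma$ is the distance by which both ends of the spectrum may move outward. Define
$$u_{\rm FDR}(x)=\frac{(1-\beta-x^2)_+}{2x},\qquad u_{\rm FWER}(x)=(\sqrt2-x)_+,$$
and, with either subscript,
$$\zeta(x)=\big(\beta-u(x)^2\big)_+.$$

**Theorem 1.** *Assume (1), and let $\mathcal L$ be any of the losses above.*

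*(a) In cases 1 and 2,*
$$\mathcal R_{\rm FDR}=p^{-\zeta_{\rm FDR}(x)+o(1)}.$$
*If $x<1-\sqrt\beta$, then $\liminf\mathcal R_{\rm FDR}>0$.*

*(b) In case 1,*
$$\mathcal R_{\rm FWER}=p^{-\zeta_{\rm FWER}(x)+o(1)}.$$
*If $x<\sqrt2-\sqrt\beta$, then $\liminf\mathcal R_{\rm FWER}>0$. The lower bounds in (b) also hold in case 2.*

Appendix 1 deduces this from Theorems 2 and 3 below. The three phases are as follows.

| | Inconsistent | $0<\zeta<\beta$ | $\zeta=\beta$ |
|---|---|---|---|
| FDR | $x<1-\sqrt\beta$ | $1-\sqrt\beta<x<\sqrt{1-\beta}$ | $x\ge\sqrt{1-\beta}$ |
| FWER | $x<\sqrt2-\sqrt\beta$ | $\sqrt2-\sqrt\beta<x<\sqrt2$ | $x\ge\sqrt2$ |

**Remark 1.** Put $b_\star=(1-\sqrt\beta)/\sqrt\rho$. If $b_\star<1$, the theorem identifies a critical condition number,
$$\kappa_\star=\frac{\kappa_0+b_\star}{1-b_\star}.$$
Consistent estimation with FDR control is possible for $\kappa>\kappa_\star$ and impossible for $\kappa<\kappa_\star$. Since $\kappa_\star>\kappa_0$, a constraint that the true matrix satisfies with room to spare can rule out consistency. If $b_\star>1$, positive semidefiniteness alone rules it out.

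**Remark 2.** Expressions of this form are familiar from the detection and recovery of rare and weak signals (Donoho and Jin, 2004; Ji and Jin, 2012). They govern an estimation rate here because the spectral constraint ties the risk to the number of weak edges that can be discovered.

The lower bound takes the following stronger form, which also holds along subsequences.

**Theorem 2.** *Consider either case and either error rate. Let $r_p=\sup_{\mathcal M}\mathbb E\,\ell(\hat\Theta-\Theta)/p$ for some procedure. Suppose that one of the following holds:*

*(i) $r_p=O(p^{-z})$ for some $z$ with $\zeta(x)<z<\beta$;*

*(ii) $r_p\to0$ and $u(x)>\sqrt\beta$.*

*Then the supremum of the error rate over $\mathcal M$ tends to one.*

**Example 1.** Let $n\le(2-\delta)\kappa_0^2(1-\sqrt\beta)^2d^2\log p$ for a fixed $\delta\in(0,2)$. A procedure may ignore observations, so Theorem 2(ii) applies with $\kappa=\infty$. It covers the graphical lasso, nonconvex penalized likelihood, and the estimators of Xue et al. (2012) and Oh et al. (2015), under any data-driven tuning. If one of these is uniformly consistent on $\mathcal M$, its worst-case FDR tends to one.

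We prove Theorem 2 with a prior under which many weak edges are needed to keep $\Theta$ well-conditioned. Assume $p=2N$; for odd $p$, append an isolated coordinate. Fix $y>x$. Choose $y_0\in(x,y)$ and then $\varepsilon>0$ so small that
$$2\varepsilon<\kappa_0-1,\qquad b:=\frac{(1-\varepsilon)y_0}{\sqrt\rho}>\gamma+\varepsilon,\qquad \frac{y_0\kappa_0}{\kappa_0-2\varepsilon}<y.\tag{2}$$

Let $\Pi=\mathbf 1\mathbf 1^T/N$. For every $m\ge3$ and every $N$, Marcus, Spielman, and Srivastava (2018) provide an $m$-regular bipartite multigraph whose $N\times N$ biadjacency matrix $B$ satisfies $\|B-m\Pi\|\le2\sqrt{m-1}$. Put $H=(B+B^T)/(2m)$, and fix $m$ so large that $(b+\kappa_0)\|H-\Pi\|\le\varepsilon/2$. Define
$$\Theta^\circ=(\kappa_0-\varepsilon)I+\operatorname{diag}\big(-(b+\kappa_0-1-2\varepsilon)H,\ bH\big).$$
This matrix has at most $2m$ off-diagonal nonzero entries per row. The indicators of its two blocks are eigenvectors, with eigenvalues
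$$1+\varepsilon-b<1-\gamma\qquad\text{and}\qquad\kappa_0-\varepsilon+b>\kappa_0+\gamma.\tag{3}$$
Hence $\Theta^\circ\notin\mathcal C_\kappa$.

Let the random graph $G$ contain each within-block pair independently with probability $q=(1-\varepsilon)d/N$. Write $G_1,G_2$ for its adjacency matrices on the two blocks, and set
$$\Theta_G=\Theta^\circ+w\operatorname{diag}(G_1,-G_2),\qquad w=y_0\tau.$$
Call $G$ *admissible* if its degrees are at most $d-2m$ and $\|wG_j-b\Pi\|\le\varepsilon/2$ for $j=1,2$. Call it *typical* if $G$ and all the graphs $G\setminus e$ are admissible.

We have $wqN\to b$ and $w=O(1/d)$. The matrix Bernstein inequality (Tropp, 2012) gives $\|G_j-\mathbb EG_j\|=O_P(\sqrt{d\log p})$. Together with Chernoff's bound for the degrees, this shows that $G$ is typical with probability tending to one.

For admissible $G$,
$$\big\|\Theta_G-\big[(\kappa_0-\varepsilon)I-(\kappa_0-1-2\varepsilon)\operatorname{diag}(\Pi,0)\big]\big\|\le\varepsilon.\tag{4}$$
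The matrix in brackets has eigenvalues $1+\varepsilon$ and $\kappa_0-\varepsilon$, so $\Theta_G\in\mathcal M$. For inadmissible $G$, redefine $\Theta_G=I$. We have now defined a prior on $\mathcal M$.

Two lemmas, proved in Appendix 1, describe this prior. The first says that a well-conditioned matrix near $\Theta^\circ$ needs many edges. The second limits how many of them can be found reliably.

**Lemma 1.** *There is $c>0$ such that every $X\in\mathcal C_\kappa$ with at most $s$ edges satisfies $\ell(X-\Theta^\circ)\ge cp^2/(p+s)$.*

**Lemma 2.** *Fix $u,\eta>0$. Draw $G$ as above, and then the data from $\Theta_G$. For any data-dependent set $F$ of pairs, with probability tending to one, either*
$$|F\cap G|\le p^{1+\beta-u^2+\eta}$$
*or*
$$|F\setminus G|+1\ge|F\cap G|\,p^{1-\beta-y^2-2yu-\eta}.$$

*Proof of Theorem 2.* Both hypotheses imply $u(x)>0$. Choose $u\in(0,u(x))$ so that $\beta-u^2<z$ under (i), and $\beta-u^2<0$ under (ii). Choose $y>x$ with $u<u(y)$, and use the corresponding prior. Let $\eta>0$ be sufficiently small.

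By the Eckart–Young theorem, $\ell(\Delta)=\min_B\{\operatorname{rank}B+\|\Delta-B\|_F^2\}$. Therefore
$$\ell(\Delta+\Delta')\le2\ell(\Delta)+2\ell(\Delta').\tag{5}$$
For admissible $G$ we have $\|\Theta_G-\Theta^\circ\|_F^2=O(p/d)$. Lemma 1 and (5) then give
$$1+\frac{|\hat G|}p\ge\frac{c'}{\ell(\hat\Theta-\Theta_G)/p+1/d}.$$
By Markov's inequality, either hypothesis yields
$$\frac{|\hat G|}{p+p^{1+\beta-u^2+\eta}}\to\infty\quad\text{in probability}.\tag{6}$$

Let $F$ be $\hat G$ without the at most $mp$ edges of $\Theta^\circ$. Every pair in $F\setminus G$ is a false edge. If the first alternative of Lemma 2 holds, (6) gives $V/|\hat G|\to1$. Suppose instead that it fails, so that the second holds.

For the FDR, $u<u_{\rm FDR}(y)$ means $1-\beta-y^2-2yu>0$. Thus $|F\cap G|=o(V+1)$, and again $V/|\hat G|\to1$.

For the FWER, we obtain $V+1\ge p^{2-(y+u)^2}$. This tends to infinity because $y+u<\sqrt2$.

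So the error rate averaged over the prior tends to one. ∎

## 3 Selection and fitting procedure

Omitting all entries smaller than $y\tau$ moves the spectrum by at most $dy\tau$, which is tolerable when $y<x$. The difficulty comes from slightly larger entries. They cannot all be omitted, yet in the middle phase only a vanishing fraction of them can be discovered. We show that the discovered ones, suitably enlarged, can stand in for the rest.

We first need an entrywise statistic. Put
$$\tau_{ij}=\sqrt{2\Theta_{ii}\Theta_{jj}\log p/n}\in[\tau/\kappa_0,\tau].$$
From now on, "with high probability" means with probability $1-O(p^{-2})$, uniformly over $\mathcal M$.

**Lemma 3.** *Fix $\varepsilon,\delta>0$. In case 2, suppose that an independent auxiliary sample of size at least $\delta n$ is available. There are constants $k,C_0$ and a symmetric statistic*
$$T=\Theta+Z+R,\qquad Z=\pm(Y^TY/n-\Theta),$$
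*where $Y$ has $n$ independent $N_p(0,\Theta)$ rows, such that with high probability:*

*(i) $|T-\Theta|_\infty\le C_0\tau$ and $|Z|_\infty\le C_0\tau$;*

*(ii) each row contains at most $k$ pairs with $|R_{ij}|>\varepsilon\tau_{ij}/2$.*

*In case 1, $T=S$ and $R=0$.*

We call the pairs in (ii) *exceptional*. In case 2, $T$ is a debiased estimator of the type used by Janková and van de Geer (2015). Under (1), the usual bound $d\log p/n$ on its bias has the same order as $\tau$, which is too large to give sharp constants. The construction in Appendix 1 confines this bias to boundedly many entries per row.

Now fix an error rate and a target exponent $z\in(0,\zeta(x))$. In case 2, set aside a small fraction of the data as the auxiliary sample, and let $n,\rho,x$ refer to the remainder. By continuity we can do this while keeping $z<\zeta(x)$. Choose constants in the following order.

- Choose $u>u(x)$ with $\beta-u^2>z$, and then $y\in(0,x)$ with $u>u(y)$.
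- Choose $\gamma'$ with $y/\sqrt\rho<\gamma'<\gamma$.
- Choose $\varepsilon>0$ so small that $t=y+u-3\varepsilon$ exceeds $2\varepsilon$ and
$$(t-2\varepsilon)^2>\begin{cases}1-\beta+u^2,&\text{FDR},\\2,&\text{FWER}.\end{cases}\tag{7}$$
This is possible because $u>u(y)$.
- Choose $z_0$ with $\max\{0,1-(t-2\varepsilon)^2\}<z_0<\beta-u^2$.

We may also assume $2C_0>y$.

> **Algorithm 1.** Selection followed by projection
>
> 1. Compute $T$ and $\hat\tau_{ij}=\sqrt{2|T_{ii}T_{jj}|\log p/n}$.
> 2. Set $D_0=\{\{i,j\}:|T_{ij}|\ge t\hat\tau_{ij}\}$ and $D_1=\{\{i,j\}:|T_{ij}|>C_0\tau\}$.
> 3. For the FWER, set $\hat G=D_0\cup D_1$.
> 4. For the FDR, call a vertex *heavy* if its degree in $D_0$ is at least $p^{z_0}$. Let $\hat G$ consist of $D_1$ and the pairs of $D_0$ with a heavy endpoint.
> 5. Let $T'$ agree with $T$ on the diagonal and on $D_1$, and vanish elsewhere.
> 6. Return $\hat G$ and the Frobenius projection $\hat\Theta$ of $T'$ onto
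> $$\mathcal B=\{X:(1-\gamma')I\preceq X\preceq(\kappa_0+\gamma')I,\ X_{ij}=0\text{ for pairs outside }\hat G\}.$$

The set $\mathcal B$ is convex, contains $I$, and lies in $\mathcal C_\kappa$. Line 6 can be computed by Dykstra's method, in the spirit of Oh et al. (2015), by alternating between clipping eigenvalues and zeroing entries. Since $\gamma'<\gamma$, an arbitrarily small perturbation makes the support of $\hat\Theta$ equal to $\hat G$, if that is desired.

**Theorem 3.** *Algorithm 1 satisfies $\sup_{\mathcal M}\mathbb E\|\hat\Theta-\Theta\|_F^2/p=O(p^{-z})$. Its FDR version has $\sup_{\mathcal M}\mathrm{FDR}\to0$ in both cases. Its FWER version has $\sup_{\mathcal M}\mathrm{FWER}\to0$ in case 1.*

The main tool is inverse probability weighting, as used for matrix sparsification by Achlioptas and McSherry (2007). Here the sampling is done by the noise in the data, so the sampled entries are dependent. The next lemma, also proved in Appendix 1, handles that dependence.

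**Lemma 4.** *Let $M$ be a fixed symmetric matrix with zero diagonal, at most $d$ nonzero entries per row, and $|M|_\infty=O(1/d)$. For each edge $e$ of $M$, let $h_e\in[0,1]$ be an $O(\sqrt n)$-Lipschitz function of $Z_e$. Suppose $\mathbb Eh_e^2\ge\omega/d$, where $\omega=p^{z_1}$ and $0<z_1<\beta$. Let $W$ be the symmetric matrix supported on these edges with*
$$W_e=M_e\,h_e^2/\mathbb Eh_e^2.$$
*Then $|W|_\infty=O(1/\omega)$, and with high probability*
$$\max_i\sum_j|W_{ij}|=O(1),\qquad\|W-M\|=O\big(\omega^{-1/2}\log^{3/2}p\big).$$

*Proof of Theorem 3.* On the event of Lemma 3, $\hat\tau_{ij}/\tau_{ij}\to1$ uniformly.

We begin with a tail estimate. Condition on a column $Y_i$ with $\|Y_i\|^2/n=\Theta_{ii}+O(\tau)$, which holds with high probability. Suppose $j\ne i$ and $\Theta_{ij}=O(\tau)$. Regressing $Y_j$ on $Y_i$ shows that $Z_{ij}/\tau_{ij}$ is conditionally normal, with mean $O(\tau)$ and variance $(1+o(1))/(2\log p)$. Hence, for fixed $s>0$ and either sign,
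$$\mathbb P(\pm Z_{ij}\ge s\tau_{ij}\mid Y_i)=p^{-s^2+o(1)}.\tag{8}$$

*False edges.* With high probability $D_1$ has no false edge, and every false pair in $D_0$ is exceptional or satisfies $|Z_{ij}|\ge(t-\varepsilon)\tau_{ij}$. Case 1 has no exceptional pairs, so (7), (8) and a union bound prove the FWER claim.

For the FDR, fix $i$ and let $J=\{j:\Theta_{ij}=0\}$. The columns indexed by $J$ are independent of $Y_i$. Conditionally on $Y_i$, the vector $(Z_{ij}/\tau_{ij})_{j\in J}$ is therefore Gaussian, with covariance of norm $O(1/\log p)$. Let $g$ be zero below $t-2\varepsilon$, one above $t-\varepsilon$, and linear in between. Put
$$\Phi=\Big(\sum_{j\in J}g(|Z_{ij}|/\tau_{ij})^2\Big)^{1/2}.$$
By (8), $\mathbb E(\Phi^2\mid Y_i)\le p^{1-(t-2\varepsilon)^2+o(1)}$. Gaussian concentration gives $\Phi\le\mathbb E(\Phi^2\mid Y_i)^{1/2}+C$, except with probability $p^{-4}$.

Thus, with high probability, every vertex meets $o(p^{z_0})$ false pairs of $D_0$. If there are $\nu$ heavy vertices, then $V\le\nu\cdot o(p^{z_0})$ and $|\hat G|\ge\nu p^{z_0}/2$. This proves the FDR claim.

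*Risk.* We exhibit a matrix in $\mathcal B$ that is close to $\Theta$. Write
$$\Theta=\Theta^{\rm s}+M+\Theta^{\rm w}.$$
Here $\Theta^{\rm s}$ contains the diagonal and the entries of absolute value above $2C_0\tau$. The matrix $\Theta^{\rm w}$ contains the off-diagonal entries of absolute value below $y\tau$, and $M$ contains the rest. With high probability all edges of $\Theta^{\rm s}$ lie in $D_1$.

For an edge $e$ of $M$, define $h_e$ as a function of $\operatorname{sign}(M_e)Z_e/\tau_e$: it is zero below $u-\varepsilon$, one above $u$, and linear in between. By (8), $\mathbb Eh_e^2\ge p^{-u^2-o(1)}$. Lemma 4 therefore applies with any $z_1$ satisfying $\max(z,z_0)<z_1<\beta-u^2$. Let $W'$ be the restriction of the resulting $W$ to $\hat G$, and put
$$X^\star=\Theta^{\rm s}+W'.$$

Work on the events of Lemmas 3 and 4. If $h_e>0$ and $e$ is not exceptional, then
$$|T_e|\ge(y+u-3\varepsilon/2)\tau_e\ge t\hat\tau_e,$$
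so $e\in D_0$. Pairs in $D_0\setminus\hat G$ have no heavy endpoint. Each row of $W-W'$ thus has at most $k+p^{z_0}$ nonzero entries, and
$$\|W-W'\|=O(p^{z_0}/\omega)=o(1).$$
It follows that
$$\|X^\star-\Theta\|\le\|\Theta^{\rm w}\|+\|W'-M\|\le dy\tau+o(1)<\gamma'.$$
Hence $X^\star\in\mathcal B$.

Next, $\|W\|_F^2\le|W|_\infty\sum_{i,j}|W_{ij}|=O(p/\omega)$. Both $\|M+\Theta^{\rm w}\|_F^2$ and $\|T'-\Theta\|_F^2$ are $O(pd\tau^2)=O(p/d)$. Since $\hat\Theta$ is at least as close to $T'$ as $X^\star$ is,
$$\|\hat\Theta-\Theta\|_F\le\|X^\star-\Theta\|_F+2\|T'-\Theta\|_F=O\big(\sqrt{p/\omega}\big).$$
The loss is bounded on the remaining event, which has probability $O(p^{-2})$. ∎

**Illustration.** Take $d=p^{1/4}$, and ask only for positive semidefiniteness and FDR control. Write $n=a\kappa_0^2d^2\log p$. Consistency is impossible for $a<1/2$. At $a=1$ the minimax risk is $p^{-7/32+o(1)}$, and for $a\ge3/2$ it is $p^{-1/4+o(1)}$.

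Now keep $a=2$ and let $\kappa$ vary. Then $\kappa_\star=2\kappa_0+1$. Requiring the condition number to be at most $2\kappa_0$ destroys consistency, at a sample size where requiring positive semidefiniteness does not even change the exponent.

## 4 Conclusion

Under false discovery control, the condition number bound determines whether consistent estimation is possible and at what rate. The dependence is the same for the covariance matrix and its inverse. Multiple testing followed by a projection attains the optimal exponent.

Three questions remain open. First, for familywise error control in case 2 we have proved only the lower bound, because a bounded number of biased entries per row is enough to spoil that error rate. Second, Algorithm 1 uses $d$ and $\kappa_0$, and an adaptive version would be useful. Third, the statistic $T$ in case 2 comes from a convex program whose size is polynomial in $p$ but of high degree. A scalable replacement for it would make the procedure practical for graphical model selection.

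## Appendix 1

We use two standard facts.

**(G)** Let $f\ge0$ be an $a$-Lipschitz function of a standard Gaussian vector. Then $|f-(\mathbb Ef^2)^{1/2}|\le a(1+\sqrt{2s})$ with probability at least $1-2e^{-s}$. This combines Gaussian concentration with $\operatorname{Var}f\le a^2$ (Boucheron, Lugosi, and Massart, 2013).

**(S)** On a fixed subspace of dimension $j$, the quadratic form $S-\Sigma$ has norm at most $C\|\Sigma\|\sqrt{(j+s)/n}$ with probability at least $1-2e^{-s}$, provided $j+s\le n$ (Vershynin, 2018, Section 4.7).

*Proof of Lemma 1.* Let $\Delta=X-\Theta^\circ$ and $\ell=\ell(\Delta)$. Fix a small $\delta\in(0,1/8)$, and put $K=(2s/p+2m+1)/\delta$. It suffices to derive a contradiction from $K\ell\le\delta^2p/2$.

At most $\delta p$ columns of $\Delta$ have more than $K$ nonzero entries. Delete these indices, and call the remaining principal submatrix $\Delta'$. Passing to a submatrix does not increase singular values, so $\ell(\Delta')\le\ell$. Let $P$ be the spectral projection of $\Delta'$ for the eigenvalues of absolute value above one. Then
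$$\operatorname{Tr}P\le\ell,\qquad\|(I-P)\Delta'\|_F^2\le\ell.$$

Let $J_i$ be the support of column $i$ of $\Delta'$. Let $U$ be the set of remaining indices with $\sum_{j\in J_i}P_{jj}\le1/2$. By symmetry, each $j$ belongs to at most $K$ of the sets $J_i$. So at most $2K\ell$ further indices are lost, and $|U^c|\le2\delta p$.

For $i\in U$, the column $v=\Delta'e_i$ satisfies
$$\|Pv\|^2\le\|v\|^2\sum_{j\in J_i}P_{jj}\le\|v\|^2/2,$$
and hence $\|v\|^2\le2\|(I-P)v\|^2$. Summing over $i\in U$ and applying the Cauchy–Schwarz inequality gives
$$\sum_{i,j\in U}|\Delta_{ij}|\le\sqrt{Kp\cdot2\ell}\le\delta p.$$

Let $v_1,v_2$ be the normalized indicators of the intersections of $U$ with the two blocks. Each intersection has at least $p/4$ elements, so $|v_j^T\Delta v_j|\le4\delta$. Each $v_j$ is within $O(\sqrt\delta)$ of the corresponding unit eigenvector in (3), and $\|\Theta^\circ\|=O(1)$. For sufficiently small $\delta$, we conclude that
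$$\lambda_{\min}(X)<1-\gamma,\qquad\lambda_{\max}(X)>\kappa_0+\gamma.$$
This contradicts $X\in\mathcal C_\kappa$. ∎

*Proof of Lemma 2.* For $e\in G$, let $\Lambda_e$ be the likelihood ratio of the sample under $\Theta_G$ against $\Theta_{G\setminus e}$. We first show that few of these ratios are large.

Suppose $G$ is typical. By (4),
$$\Theta_{G\setminus e}^{-1}\preceq(\kappa_0-2\varepsilon)^{-1}I+\operatorname{diag}(\Pi,0).$$
Every $2\times2$ principal submatrix of this inverse therefore has norm at most $h=(\kappa_0-2\varepsilon)^{-1}+2/N$. So the two nonzero eigenvalues $\mu_1,\mu_2$ of
$$\Theta_{G\setminus e}^{-1/2}(\Theta_G-\Theta_{G\setminus e})\Theta_{G\setminus e}^{-1/2}$$
satisfy $|\mu_j|\le wh$.

After a linear change of variables, the two laws differ in only two independent coordinates. The ratios of their precisions are $r_j=(1+\mu_j)^{-1}$ in case 1 and $r_j=1+\mu_j$ in case 2. For fixed $s>0$, Gaussian integration gives
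$$\log\mathbb E_G\Lambda_e^s=\frac n2\sum_{j=1}^2\Big[(1+s)\log r_j-\log\{1+(1+s)(r_j-1)\}\Big].$$
Expanding the logarithms and using $nw^2=2y_0^2\kappa_0^2\log p$ with (2), we get, for large $p$,
$$\log\mathbb E_G\Lambda_e^s\le(1+o(1))\,s(1+s)\frac{nw^2h^2}2\le s(1+s)y^2\log p.$$

Markov's inequality with $s=u/y$ yields
$$\mathbb P_G\big(\Lambda_e>p^{y^2+2yu}\big)\le p^{-u^2}.$$
A typical $G$ has at most $pd$ edges. With probability tending to one, therefore,
$$\#\{e\in G:\Lambda_e>p^{y^2+2yu}\}\le\tfrac12p^{1+\beta-u^2+\eta}.\tag{9}$$

Next, condition on the data and on any auxiliary randomness, so that $F$ is fixed. Let $\pi$ be the posterior law of $G$. For $e\in G$,
$$\frac{\pi(G\setminus e)}{\pi(G)}=\frac{1-q}{q\Lambda_e}.$$
Define
$$Q=\frac1{|F\setminus G|+1}\sum_{e\in F\cap G}\frac{1-q}{q\Lambda_e}.$$
Its posterior mean is
$$\sum_G\ \sum_{e\in F\cap G}\frac{\pi(G\setminus e)}{|F\setminus(G\setminus e)|}\le\sum_{G'}\pi(G')=1,$$
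because a given $G'$ arises as $G\setminus e$ for at most $|F\setminus G'|$ choices of $e$. Thus $Q\le p^{\eta/2}$ with probability tending to one.

If (9) holds and the first alternative fails, then at least half of the edges in $F\cap G$ have $\Lambda_e\le p^{y^2+2yu}$. Since $q=p^{\beta-1+o(1)}$,
$$p^{\eta/2}\big(|F\setminus G|+1\big)\ge|F\cap G|\,p^{1-\beta-y^2-2yu-o(1)}.$$
This gives the second alternative. ∎

*Proof of Lemma 3.* Case 1 follows from (S). In case 2, let $S_1$ be the second moment matrix of the auxiliary sample. Put $r=\sqrt d\,\tau$, so that $r\to0$ and $r^2=O(\tau)$.

Let $\|v\|_{(d)}$ be the Euclidean norm of the $d$ coordinates of $v$ that are largest in absolute value. Put $\|v\|_\diamond=\|v\|+\|v\|_1/\sqrt d$. Sorting the coordinates into blocks of size $d$ writes $v$ as a sum of $d$-sparse vectors whose norms add up to at most $\|v\|_\diamond$. In particular, $|v^Tv'|\le\|v\|_\diamond\|v'\|_{(d)}$.

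By (S) and a union bound over supports, there is $C_1$ such that with high probability
$$
\begin{aligned}
|S_1\Theta-I|_\infty&\le C_1\tau,\\
|v^T(S_1-\Sigma)v'|&\le C_1r\|v\|_\diamond\|v'\|_\diamond&&\text{for all }v,v',\\
\|(S_1\Theta-I)v\|_{(d)}&\le C_1r\|v\|&&\text{for all $d$-sparse }v.
\end{aligned}\tag{10}
$$
We work on this event.

Following Cai, Liu, and Luo (2011), let $\theta_j$ minimize $\|\theta\|_1$ subject to $|S_1\theta-e_j|_\infty\le C_1\tau$. The column $\Theta e_j$ is feasible and $(d+1)$-sparse. Hence $v=\theta_j-\Theta e_j$ satisfies $\|v\|_1\le2\sqrt{d+1}\,\|v\|\le3\sqrt d\,\|v\|$, and so $\|v\|_\diamond\le4\|v\|$. By (10),
$$(\kappa_0^{-1}-16C_1r)\|v\|^2\le v^TS_1v\le2C_1\tau\|v\|_1\le6C_1r\|v\|.$$
Thus $\|\theta_j-\Theta e_j\|_\diamond\le C_2r$ for a constant $C_2$.

For a fixed integer $k$, let $\tilde\Theta$ be any matrix satisfying the convex constraints
$$
\begin{aligned}
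\|\tilde\Theta e_j-\theta_j\|_\diamond&\le C_2r&&\text{for all }j,\\
\|(S_1\tilde\Theta-I)v\|_{(d)}&\le C_1r\sqrt k&&\text{for all }v\in\{0,\pm1\}^p\text{ with $k$ nonzero entries}.
\end{aligned}
$$
If any of these programs is infeasible, take $\tilde\Theta=I$. On the event (10), $\Theta$ itself satisfies the constraints.

Write $E=\tilde\Theta-\Theta$. Its columns satisfy $\|E_j\|_\diamond\le2C_2r$, so $|E^T\Sigma E|_\infty=O(\tau)$. For each sign vector $v$ above, $\|S_1Ev\|_{(d)}\le2C_1r\sqrt k$. Therefore, for large $p$,
$$
\begin{aligned}
|E_i^T\Sigma Ev|&\le|E_i^TS_1Ev|+|E_i^T(S_1-\Sigma)Ev|\\
&\le4C_1C_2r^2\sqrt k+4C_1C_2^2r^3k\le C_3\tau\sqrt k,
\end{aligned}
$$
where $C_3$ does not depend on $k$. Choose $v$ to match the signs of the $k$ largest absolute entries in row $i$ of $E^T\Sigma E$. This shows that the $k$th largest is at most $C_3\tau/\sqrt k$. Fix $k$ so that $C_3/\sqrt k\le\varepsilon/(4\kappa_0)$.

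Finally, define
$$T=\tilde\Theta+\tilde\Theta^T-\tilde\Theta^TS\tilde\Theta,\qquad Z=-\Theta(S-\Sigma)\Theta.$$
The vectors $\Theta X_i$ have law $N_p(0,\Theta)$, so $Z$ has the required form, and (S) gives $|Z|_\infty=O(\tau)$ with high probability. Expanding $T$ gives
$$R=-E^T\Sigma E-E^T(S-\Sigma)\tilde\Theta-\Theta(S-\Sigma)E.$$
The matrix $E$ is independent of $S$. By (S), with high probability all entries of the last two terms are $O(r\tau)=o(\tau)$. Both claims follow. ∎

*Proof of Lemma 4.* The bound on $|W|_\infty$ is immediate. By treating positive and negative entries separately, we may assume that $M$ is entrywise nonnegative. Consider the closed convex set
$$\mathcal K=\{Y\in\mathbb R^{n\times p}:\|Yv\|\le2\sqrt{\kappa_0n}\,\|v\|\text{ for all $d$-sparse }v\}.$$
Since $d\log p=o(n)$, (S) gives $\mathbb P(Y\notin\mathcal K)\le p^{-10}$.

Let $Y,Y'\in\mathcal K$, and let $D$ be symmetric and supported on the edges of $M$. The columns of $D$ are $d$-sparse, so
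$$\operatorname{Tr}D(Y^TY-Y'^TY')=\langle Y-Y',(Y+Y')D\rangle\le4\sqrt{\kappa_0n}\,\|Y-Y'\|_F\|D\|_F.$$
By duality, the map $Y\mapsto(Z_e)_e$, with $e$ ranging over the edges of $M$, is $O(n^{-1/2})$-Lipschitz on $\mathcal K$. The map $Y\mapsto(h_e)_e$ is then $O(1)$-Lipschitz there.

For vertex sets $A,B$, put $f_{AB}=\mathbf 1_A^TW\mathbf 1_B$, so that $\mathbb Ef_{AB}=\mathbf 1_A^TM\mathbf 1_B$. The square root of $f_{AB}$ is a weighted Euclidean norm of $(h_e)_e$, with weights $O(1/\omega)$. It is therefore $O(\omega^{-1/2})$-Lipschitz on $\mathcal K$.

Compose $f_{AB}$ with the Euclidean projection onto $\mathcal K$. This makes its square root globally Lipschitz and does not change it on $\mathcal K$. Since $0\le f_{AB}\le p^2$, its mean changes by at most $p^{-8}$. Now $Y$ is a standard Gaussian matrix multiplied by $\Theta^{1/2}$, so (G) gives, for $s\ge1$,
$$\mathbb P\Big(Y\in\mathcal K,\ \big|\sqrt{f_{AB}}-\sqrt{\mathbb Ef_{AB}}\big|>C\sqrt{s/\omega}\Big)\le2e^{-s}.\tag{11}$$

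First take $A$ to be a singleton, $B$ the set of all vertices, and $s=6\log p$. The row sums of $M$ are $O(1)$, so with high probability the same holds for $W$. On this event, $f_{AB}$ and $\mathbb Ef_{AB}$ are both $O(|A|)$ for all $A,B$.

Next apply (11) with $s=6|B|\log p$ to all nonempty sets with $|A|\le|B|$. There are at most $p^{3j}$ such pairs with $|B|=j$. With high probability, all of them therefore satisfy
$$
\begin{aligned}
|\mathbf 1_A^T(W-M)\mathbf 1_B|
&=\big|\sqrt{f_{AB}}-\sqrt{\mathbb Ef_{AB}}\big|\,\big(\sqrt{f_{AB}}+\sqrt{\mathbb Ef_{AB}}\big)\\
&\le C\sqrt{|A||B|\log p/\omega}.
\end{aligned}\tag{12}
$$
By symmetry, (12) also holds when $|A|>|B|$.

We pass from (12) to the operator norm at the cost of a logarithm, as in Bollobás and Nikiforov (2004). A unit vector with coordinates $v_1\ge\dots\ge v_p\ge v_{p+1}=0$ is a combination of the normalized indicators of the sets $\{1,\dots,j\}$. The coefficients are nonnegative and add up to
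$$\sum_j(v_j-v_{j+1})\sqrt j\le\sum_jv_j/\sqrt j\le\sqrt{1+\log p}.$$
Apply this, after sorting, to the positive and negative parts of two arbitrary unit vectors. Then (12) gives the stated bound on $\|W-M\|$. ∎

*Proof of Theorem 1.* We first compare the losses. Let $\mu_i$ be the eigenvalues of $\Theta^{-1/2}\hat\Theta\Theta^{-1/2}$. Each Kullback–Leibler divergence equals $\frac12\sum_i\phi(\mu_i)$ or $\frac12\sum_i\phi(1/\mu_i)$, where $\phi(\mu)=\mu-1-\log\mu$, and is infinite if $\hat\Theta$ is singular. Both $\phi(\mu)$ and $\phi(1/\mu)$ are at least $c\min\{1,(\mu-1)^2\}$. Both are $O((\mu-1)^2)$ on compact subsets of $(0,\infty)$.

It follows that every loss is at least a constant multiple of $\ell(\hat\Theta-\Theta)/p$. For the output of Algorithm 1, every loss is also $O(\|\hat\Theta-\Theta\|_F^2/p)$.

If $\zeta(x)>0$, the upper bounds follow from Theorem 3 by letting $z$ increase to $\zeta(x)$. If $\zeta(x)=0$, take $\hat\Theta=I$ and $\hat G=\emptyset$.

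If $\zeta(x)<\beta$, the lower bounds follow from Theorem 2(i), since $\alpha<1$. The condition $u(x)>\sqrt\beta$ is equivalent to $x<1-\sqrt\beta$ for the FDR and to $x<\sqrt2-\sqrt\beta$ for the FWER. Theorem 2(ii) thus gives the two inconsistency statements.

It remains to treat $\zeta(x)=\beta$. Fix a graph with degrees at most $d$ and at least $pd/4$ edges. Consider the matrices with diagonal $(1+\kappa_0)/2$ and entries $\pm c/\sqrt n$ on its edges. Since $d/\sqrt n\to0$, they lie in $\mathcal M$, and $\ell$ equals the squared Frobenius norm on their differences.

By (5), replacing $\hat\Theta$ with an $\ell$-nearest member of this family multiplies its $\ell$-loss by at most four. Two members that differ in one sign give sample laws with Kullback–Leibler divergence $O(c^2)$. For small $c$, Assouad's lemma bounds the risk below by a constant multiple of $d/n=p^{-\beta+o(1)}$. ∎
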